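# Consistent Regression and System Identification Under Adaptive Mean-Shift Contamination with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a matrix $A\in\mathbb R^{d\times p}$ from a sequence of observations $y_t=Ax_t+a_t+g_t$, where $g_t$ is Gaussian noise with unknown covariance $\Sigma$. An adversary who sees the entire past chooses the covariates $x_t$, and in each round adds an arbitrary shift $a_t$ with probability up to $\alpha$. For every $\alpha<1/2$ we estimate both $A$ and $\Sigma$ to any desired accuracy $\epsilon$ from $\mathrm{poly}(d,p)\,2^{O(1/\epsilon^2)}$ rounds, in time $\mathrm{poly}(d,p)\,2^{\mathrm{poly}(1/\epsilon)}$. The magnitudes of the parameters and covariates enter only polylogarithmically. As a consequence, a noisy linear dynamical system can be identified consistently, in Frobenius norm, from a single trajectory in which almost half of the steps are attacked. The threshold $1/2$ and the dependence of the sample size on $\epsilon$ are optimal. Even for the special case of estimating a mean from independent samples, the best previous algorithm took quasi-polynomial time in $d$ and required $\alpha$ to be small.

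**Keywords:** robust regression, system identification, mean-shift contamination

## 1. Introduction

When an $\alpha$-fraction of the data is arbitrary (Huber, 1964), even the mean of a Gaussian can be located only to within $\Omega(\alpha)$. The efficient estimators developed since Diakonikolas et al. (2016) and Lai et al. (2016) inherit this floor. The floor disappears if the corruption takes place *before* the noise is added. This is the mean-shift model, which underlies the empirical null of Efron (2004).

In one dimension, accuracy $\epsilon$ in this model costs $2^{\Theta(1/\epsilon^2)}$ samples (Li, 2023; Kotekal and Gao, 2025). Diakonikolas et al. (2025) gave an efficient high-dimensional algorithm for known covariance, and Kalavasis et al. (2026) and Diakonikolas et al. (2026c) study other noise distributions. Our starting point is the work of Diakonikolas et al. (2026a) on *unknown* covariance. It uses $2^{O(\log d/\epsilon)^8}$ samples and time when $\alpha$ is below a small constant, and asks for a polynomial dependence on $d$ and for breakdown point $1/2$.

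These results estimate one fixed vector from independent samples. Yet the most natural source of corruption that precedes the noise is an attack on a running system, where the attacker sees the state but not the next disturbance. Suppose each step is attacked with probability below $1/2$. A linear system can be identified consistently if there are only attacks or only noise (Kim and Lavaei, 2026b). When both are present, the guarantee of Kim and Lavaei (2026a) retains a term proportional to the noise level, unless the attacks are large enough to be detected.

We remove this floor, in a model that contains both problems.

**Definition 1 (Adaptive Mean-Shift Regression)** *Let $A\in\mathbb R^{d\times p}$ and $\Sigma\succ0$. In round $t=1,\dots,T$, an adversary who knows $A$, $\Sigma$ and all earlier rounds chooses a covariate $x_t\in\mathbb R^p$ and a distribution $\nu_t$ on $\mathbb R^d$ with $\nu_t(\{0\})\ge1-\alpha$. Then $a_t\sim\nu_t$ and $g_t\sim\mathcal N(0,\Sigma)$ are drawn independently, and the learner observes $x_t$ and $y_t=Ax_t+a_t+g_t$.*

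We make no distributional assumption on the covariates, and the shifts may be unbounded.

**Theorem 2 (Main Algorithmic Result)** *For every $\alpha\in(0,1/2)$ there are a constant $C$ and an algorithm with the following guarantee. Let $\epsilon,\delta\in(0,1/2)$ and $B\ge3$ be given, and suppose that $\|A\|_F$, $\|\Sigma\|_2$, $\|\Sigma^{-1}\|_2$ and all $\|x_t\|$ are at most $B$. From*
$$T\ge(dp\log B/\delta)^C\,e^{C/\epsilon^2}$$
*rounds of Definition 1, the algorithm computes $\widehat A$, $\widehat\Sigma$ and a set $\mathcal T$ of at least $(1-\delta)T$ rounds such that, with probability at least $0.99$,*
$$\frac1T\sum_{t\in\mathcal T}\big\|\Sigma^{-1/2}(\widehat A-A)x_t\big\|^2\le\epsilon^2,\qquad\big\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\big\|_2\le\epsilon^2 .$$
*The running time is $\mathrm{poly}(T)\exp(\epsilon^{-C})$. If $\Sigma$ is known, it is $\mathrm{poly}(T)$.*

The error is measured in the full $d$-dimensional norm, in which the noise has size $\sqrt d$. Some rounds must be excluded, since a direction of $\mathbb R^p$ may occur only once and be attacked in that round. The range of $\alpha$ is optimal: adding $(A'-A)x_t$ with probability $1/2$ makes $A$ and $A'$ indistinguishable.

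**Corollary 3 (System Identification)** *Let $x_{t+1}=Ax_t+a_t+g_t$, with $a_t,g_t$ as in Definition 1 and $A,\Sigma$ as in Theorem 2. From one trajectory of length $T\ge(d\log B)^Ce^{C/\epsilon^2}$, we can compute $\widehat A$ in time $\mathrm{poly}(T)\exp(\epsilon^{-C})$ such that, with probability at least $0.98$, either some $\|x_t\|$ exceeds $B$ or*
$$\big\|\Sigma^{-1/2}(\widehat A-A)\Sigma^{1/2}\big\|_F\le\epsilon .$$

No mixing is needed, and the attacks may drive the state to norm $\exp(T^{\Omega(1)})$. The dependence on $\epsilon$ cannot be improved, even for stable systems with known covariance.

**Proposition 4 (Lower Bound)** *For every $\alpha\in(0,1/2)$ there is $c>0$ such that the following holds for small $\epsilon$ and $d\ge\epsilon^{-2}$. Let $\Sigma=I$ and $x_1=0$. The systems $A=0$ and $A=3\epsilon I/\sqrt d$ admit attacks under which, with probability $0.99$ in a suitable coupling, their first $e^{c/\epsilon^2}$ states coincide and have norm at most $4\sqrt d$.*

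Taking $p=1$ and $x_t=1$ gives the problem of Diakonikolas et al. (2026a). For it, Theorem 2 attains polynomial time in $d$, breakdown point $1/2$, and the sample complexity $\mathrm{poly}(d,2^{1/\epsilon^2})$ that they ask for. There are two qualifications. We depend on $\log B$, which for small $\alpha$ can be removed by their initial normalization. Also, for unknown $\Sigma$ our running time is polynomial in $T$ only down to accuracy $(\log T)^{-1/C}$. The optimal accuracy $O(1/\sqrt{\log T})$ takes time quasi-polynomial in $T$.

Related results treat arbitrary outliers. Chen et al. (2021) allow adversarial covariates and scalar responses, with an error that necessarily does not vanish. For Gaussian covariates, Diakonikolas et al. (2026b) obtain consistency from the tails of the design and exhibit computational barriers. Ruwanpathirana and Tyagi (2026) study trajectories in which a fraction of the states is adversarially contaminated.

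### 1.1. Technical Overview

**Limits of Dimension Reduction** Diakonikolas et al. (2025, 2026a) discard subspaces on which the error is small in every direction, and then search what remains. For a matrix, a directional bound controls only the operator norm. The prediction error can still be $\epsilon\sqrt{\min(d,p)}$, spread over all directions.

**Cut or Certify** Suppose first that $\Sigma$ is known. We cannot see the noiseless residual $z$ of a candidate $A'$. We can, however, estimate averages of functions of $z$ with frequencies $O(1/\epsilon)$, at cost $2^{O(1/\epsilon^2)}$, as in deconvolution (Stefanski and Carroll, 1990). We construct a *nonnegative* function of this kind that confines any one prescribed quadratic form of $z$ to scale $\epsilon^2$.

If this weight discards too much of the data, we obtain a hyperplane separating $A'$ from $A$. Otherwise, online learning over the quadratic forms combines the weights into a certificate that $\|A-A'\|_F=O(\epsilon)$. The spectral test for discarded data is due to Chen et al. (2021), the cuts are a smoothed form of the $\ell_1$ cuts of Diakonikolas et al. (2021), and online learning was used for filtering by Dong et al. (2019).

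**Slowly Varying Weights** It remains to estimate $\Sigma$ in operator norm, where dimension reduction does apply. Following Diakonikolas et al. (2017, 2026a), we flatten Hermite moment tensors. The Gaussian weight in the latter work controls only four moments.

Our weight penalizes a polynomial together with all its derivatives, in the spirit of the mollifier of Kelley and Meka (2022). It controls any constant number of moments at polynomial cost. Its logarithm has a small Lipschitz constant, so the noise remains almost Gaussian in each single direction.

**Variance Certification Without an Atom** The certificate of Diakonikolas et al. (2026a) uses the fact that the clean means form a heavy atom. Here the clean means $Ax$ may themselves be Gaussian. We use their dependence on $x$ instead.

**Proposition 5 (Informal)** *If $u\cdot y$ has the low-degree moments of $\mathcal N(0,1)$, and its low-degree Hermite polynomials are uncorrelated with $x$, then $u^\top\Sigma u\approx1$.*

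Indeed, if the variance were smaller, the noiseless response would be nearly Gaussian, so its sign would be close to a polynomial. But that sign correlates with $u\cdot Ax$, because clean responses are in the majority for every $x$.

**Adaptivity** All steps use statistical queries with short descriptions. A martingale union bound, similar to the description-length argument of Dwork et al. (2015), reduces an adaptive sequence to a single distribution.

### 1.2. Open Problems

The factor $\exp(\epsilon^{-C})$ comes from one exhaustive search in Lemma 16, and we do not know whether it can be reduced to $2^{O(1/\epsilon^2)}$. The exponent $C$ comes from a compactness argument, and in our proof it grows as $\alpha\to1/2$. Its true value is open. It would also be interesting to treat partially observed systems.

## 2. Preliminaries

We fix $\alpha$ and put $\beta=1-2\alpha$. Constants, including the exponents in $\mathrm{poly}(\cdot)$, depend only on $\alpha$. We count arithmetic operations on real numbers.

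Let $\gamma=\mathcal N(0,I)$ and let $h_i$ be the orthonormal Hermite polynomials. Let $H_i(y)$ be the symmetric tensor with $\langle H_i(y),u^{\otimes i}\rangle=h_i(u\cdot y)$ for unit $u$. We use the following standard facts (see O'Donnell, 2014).

- $\mathbb E_\gamma(\sum_i\langle J_i,H_i\rangle)^2\le\sum_i\|J_i\|_F^2$, and $\|H_i(y)\|_F\le C_i(\|y\|+\sqrt d)^i$.
- If $f$ has degree $k$, then $\mathbb E_\gamma\|\nabla^jf\|_F^2\le k^j\,\mathbb E_\gamma f^2$ and $\|f\|_{L^3(\gamma)}\le C_k\|f\|_{L^1(\gamma)}$.
- If $\xi\sim\mathcal N(0,1)$ and $\sigma^2+\rho^2=1$, then $\mathbb E\,h_i(z+\sigma\xi)=\rho^ih_i(z/\rho)$.

A *density matrix* is a positive semidefinite matrix of trace one.

**Fact 6 (Zinkevich, 2003)** *For symmetric $M_1,\dots,M_n$ with $\|M_j\|_F\le R$, online gradient ascent chooses density matrices $Q_j$, each depending only on $M_1,\dots,M_{j-1}$, such that $\lambda_{\max}(\frac1n\sum_jM_j)\le\frac1n\sum_j\langle Q_j,M_j\rangle+2R/\sqrt n$.*

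**Definition 7 (Isotropic Instance)** *An isotropic instance is the law of a pair $(x,y)$ with $y=Ax+a+g$, where $\mathbb E\,xx^\top=I$, $\|x\|^2\le\Lambda$, $\Pr[a=0\mid x]\ge1-\alpha$, and $g\sim\mathcal N(0,\Sigma)$ is independent of $(x,a)$. We assume $\|A\|_F,\|\Sigma\|_2,\|\Sigma^{-1}\|_2\le B$.*

A *query* is an efficiently computable function of $(x,y)$ with values in $[-1,1]$, which may use fresh randomness. An *answer* is a multiple of $\tau/2$ within $\tau$ of its expectation, where $\tau$ is the tolerance. Our algorithms are deterministic given the answers. They have a fixed step budget and return a default value if a step fails.

An algorithm has *description length* $\ell$ if, over all sequences of answers, it can ask at most $2^\ell$ distinct queries. An algorithm making $n$ queries has $\ell=O(n\log(2/\tau))$. With $N=dp\Lambda\log B/\epsilon$, call an algorithm *admissible* if $\ell\le\mathrm{poly}(N)$ and $1/\tau\le\mathrm{poly}(N)e^{O(1/\epsilon^2)}$.

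The following reduction is proved in Appendix A.

**Lemma 8 (Removing Adaptivity)** *Suppose that on every isotropic instance an admissible algorithm returns $\widehat A,\widehat\Sigma$ with $\|\Sigma^{-1/2}(\widehat A-A)\|_F\le\epsilon/2$ and $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_2\le\epsilon^2$. Then the guarantee of Theorem 2 can be achieved in $\mathrm{poly}(T)$ times the running time of that algorithm.*

## 3. Regression Below the Noise Level

We show that a known Gaussian part of the noise affects the cost of regression but not its error.

**Proposition 9** *Let $y=Ax+e+g$, with $\mathbb E\,xx^\top=I$, $\|x\|^2\le\Lambda$ and $\|A\|_F\le B$. Suppose an event $\mathcal E$ satisfies*
$$\Pr[\mathcal E\mid x]\ge1-\alpha,\qquad\mathbb E[\mathbf 1_{\mathcal E}\,ee^\top\mid x]\preceq I .$$
*Suppose $g\sim\mathcal N(0,S)$ is independent of $(x,e,\mathcal E)$, where $S\succeq0$ is known. Then Algorithm 1 returns $\widehat A$ with $\|\widehat A-A\|_F\le C_0$, where $C_0$ depends only on $\alpha$. It uses $\mathrm{poly}(d,p,\Lambda,\log B)$ time and queries, with tolerance $e^{-O(\|S\|_2)}/\mathrm{poly}(d,p,\Lambda)$.*

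For a candidate $A'$, write $\Delta=A-A'$ and $z=\Delta x+e$. The observable residual is $y-A'x=z+g$. Put $L=160/\beta^2$.

Write a density matrix on $\mathbb R^{dp}$ as $Q=\sum_j\mathrm{vec}(U_j)\mathrm{vec}(U_j)^\top$ with $U_j\in\mathbb R^{d\times p}$, and define
$$C_x=\sum_jU_jxx^\top U_j^\top,\qquad P_x=\frac1{2L^2}\Big(\frac{C_x}{\operatorname{tr}C_x}+\frac Id\Big),$$
reading the first fraction as $I/d$ when $C_x=0$. Then $\mathbb E\operatorname{tr}C_x=1$ and $\operatorname{tr}P_x=L^{-2}$. Given $x$, draw $\omega\sim\mathcal N(0,P_x)$ independently of everything else. Let $\chi(\omega)=\min\{1,(2-\|\omega\|)_+\}$, so that $\mathbb E_\omega[1-\chi]\le L^{-2}$. Our weight is
$$K=q(z)^2\in[0,1],\qquad q(z)=\mathbb E_\omega[\chi(\omega)\cos(\omega\cdot z)] .$$

We also use the smoothed sign $s(t)=\frac2\pi\int_0^1(1-\theta)\frac{\sin\theta t}{\theta}\,d\theta$. Its derivative is $\frac{2(1-\cos t)}{\pi t^2}$, so $|s|\le1$ and $t\,s(t)\ge|t|-2$.

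For a unit vector $v\in\mathbb R^p$, define
$$R=\mathbb E[(1-K)xx^\top],\qquad M=\mathbb E[K\,\mathrm{vec}(zx^\top)\mathrm{vec}(zx^\top)^\top],$$
$$G_v=\mathbb E\big[(1+(v\cdot x)^2)\,\chi(\omega)\,s(L\,\omega\cdot z)\,\omega x^\top\big].$$

**Lemma 10 (Localization)** *We have $\langle Q,M\rangle\le8L^2$ and $\operatorname{tr}M\le8L^2dp$. Each entry of $R$, $M$ and $G_v$ is the expectation of a randomized function of $(x,y)$ bounded by $\mathrm{poly}(d,\Lambda)e^{O(\|S\|_2)}$.*

**Proof** Let $b(\omega)=\chi(\omega)P_x^{-1}\omega-\nabla\chi(\omega)$. Gaussian integration by parts gives
$$z\,q(z)=\mathbb E_\omega[b(\omega)\sin(\omega\cdot z)].\tag{1}$$
For a unit vector $u$, it follows that
$$|u^\top P_x^{1/2}z\,q(z)|\le\mathbb E|u^\top P_x^{-1/2}\omega|+\|P_x^{1/2}\|_2\le2 .$$
Hence $K\,z^\top P_xz\le4$. This gives $K\,z^\top C_xz\le8L^2\operatorname{tr}C_x$ and $K\|z\|^2\le8L^2d$. Since $\langle Q,M\rangle=\mathbb E[K\,z^\top C_xz]$, the first two claims follow.

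Let $\omega'$ be an independent copy of $\omega$ given $x$. By (1) and the product formulas, $K$ and $Kzz^\top$ are averages of $\cos(\eta\cdot z)$ over $\eta=\omega\pm\omega'$. The coefficients are bounded by $\mathrm{poly}(d)$ and vanish unless $\|\eta\|\le4$. Each such cosine is the expectation over $g$ of the observable quantity $e^{\eta^\top S\eta/2}\cos(\eta\cdot(z+g))$.

For $G_v$, let $r=L^2\omega^\top S\omega$, which is at most $4L^2\|S\|_2$ when $\chi(\omega)\neq0$. Insert the factor $e^{\theta^2r/2}$ in the integral defining $s$. The resulting function is bounded by $1+e^{r/2}$, and its value at $L\,\omega\cdot(z+g)$ has expectation $s(L\,\omega\cdot z)$ over $g$. ∎

**Lemma 11 (Cut)** *If $v^\top Rv\ge\alpha+\beta/4$, then*
$$\langle G_v,\Delta\rangle\ge\frac{\beta^2}{16}+\frac{\beta\|\Delta\|_F}{2L\sqrt{2d\Lambda}} .$$

**Proof** Put $t=\omega\cdot\Delta x$, $n=\omega\cdot e$ and $m(x)=\mathbb E_\omega[\chi|t|]$. Note that $\mathbb E[\mathbf 1_{\mathcal E}|n|\mid x]\le1/L$. We have $1-K\le2(1-q)\le2L^{-2}+2\,\mathbb E_\omega[\chi|t+n|]$. Using this bound on $\mathcal E$ gives
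$$\mathbb E[1-K\mid x]\le\alpha+2m(x)+4/L .$$
The hypothesis therefore implies $\mathbb E[(v\cdot x)^2m(x)]\ge\beta/8-2/L$.

On $\mathcal E$ we use $t\,s(L(t+n))\ge|t|-2|n|-2/L$, and off $\mathcal E$ we use $t\,s(L(t+n))\ge-|t|$. Thus $\mathbb E[\chi\,t\,s(L\,\omega\cdot z)\mid x]\ge\beta m(x)-4/L$. Multiplying by $1+(v\cdot x)^2$ and averaging,
$$\langle G_v,\Delta\rangle\ge\beta^2/8-10/L+\beta\,\mathbb E\,m(x)=\beta^2/16+\beta\,\mathbb E\,m(x).$$

Given $x$, the variable $t$ is a centered Gaussian with variance at least $\|\Delta x\|^2/(2L^2d)$. By Cauchy–Schwarz, $m(x)$ is at least $\sqrt{2/\pi}-1/L\ge1/2$ times its standard deviation. Finally, $\mathbb E\|\Delta x\|\ge\|\Delta\|_F/\sqrt\Lambda$, because $\mathbb E\|\Delta x\|^2=\|\Delta\|_F^2$ and $\|\Delta x\|\le\sqrt\Lambda\|\Delta\|_F$. ∎

**Algorithm 1 (Cut or Certify).** Run the ellipsoid method in $\mathbb R^{d\times p}$, starting from the ball of radius $2B$. At the current center $A'$, do the following for $j=1,\dots,n$, where $n=\lceil(18L^2dp)^2\rceil$.

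1. Obtain $Q_j$ from Fact 6, and let $K_j,R_j,M_j$ be the corresponding quantities.
2. Estimate $R_j$ to operator error $\beta/8$.
3. If the estimate has a unit eigenvector $v$ with eigenvalue above $\alpha+3\beta/8$, compute an estimate $\widehat G$ of $G_v$ with Frobenius error $\beta/(2L\sqrt{2d\Lambda})$. Keep the halfspace $\{X:\langle\widehat G,X-A'\rangle\ge0\}$ and move to the next center.
4. Otherwise, estimate $M_j$ to Frobenius error $1$ and pass the estimate to Fact 6.

If all $n$ steps finish without a cut, return $A'$.

**Proof of Proposition 9** By Lemma 11, every cut satisfies $\langle\widehat G,A-A'\rangle\ge\beta^2/16$. Since $\|\widehat G\|_F\le3\sqrt\Lambda$, it keeps the ball of radius $\beta^2/(48\sqrt\Lambda)$ around $A$. The algorithm therefore returns after $\mathrm{poly}(d,p,\log(B\Lambda))$ centers. Lemma 10 gives the tolerance.

Consider the final center, and let $\bar K$ be the average of the $K_j$. Fact 6 and Lemma 10 show that the average of the $M_j$ is at most $(8L^2+3)I$. Hence
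$$\mathbb E[\bar K\,(z\cdot\Delta x)^2]\le9L^2\|\Delta\|_F^2 .$$
No cut was made, so $R_j\preceq(\alpha+\beta/2)I=I/2$ for all $j$. Subtracting the contribution of $\mathcal E^c$,
$$\mathbb E[\bar K\mathbf 1_{\mathcal E}\|\Delta x\|^2]\ge(1/2-\alpha)\|\Delta\|_F^2=\tfrac\beta2\|\Delta\|_F^2 .$$
Also $\mathbb E[\mathbf 1_{\mathcal E}|e\cdot\Delta x|]\le\|\Delta\|_F$. Therefore
$$\tfrac\beta2\|\Delta\|_F^2-\|\Delta\|_F\le\mathbb E[\bar K\mathbf 1_{\mathcal E}\,z\cdot\Delta x]\le3L\|\Delta\|_F ,$$
and $\|\Delta\|_F\le C_0:=2(3L+1)/\beta$. ∎

## 4. Reweighting and Subspace Identification

Call an isotropic instance *normalized* if $\|A\|_F=O(1)$, $I/2\preceq\Sigma\preceq2I$ and $\|\Sigma-I\|_F=O(1)$. From now on $\mathcal E=\{a=0\}$.

**Lemma 12 (Coarse Normalization)** *If $I\preceq\Sigma\preceq2I$, we can compute $A_0$ and $I\preceq\Sigma_0\preceq2I$ such that $(x,\Sigma_0^{-1/2}(y-A_0x))$ is normalized. The time, the number of queries and the inverse tolerance are $\mathrm{poly}(d,p,\Lambda,\log B)$.*

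**Proof** Apply Proposition 9 to $y/\sqrt2$ with $S=0$. This gives $A_0$ such that $\Delta=A-A_0$ has $\|\Delta\|_F=O(1)$. Let $r=y-A_0x$. For a large constant $C$, the event $\mathcal E'=\{a=0,\ \|\Delta x\|\le C\}$ has probability at least $1-\alpha-\beta/4$.

On $\mathcal E'$ we have $r=\Delta x+g$, so $\mathbb E[\mathbf 1_{\mathcal E'}\langle U,rr^\top-\Sigma\rangle^2]=O(\|U\|_F^2)$ for every $U$. Apply Proposition 9 again, with covariate $1$, a constant multiple of $\mathrm{vec}(rr^\top)$ as the response, $S=0$, and rate $\alpha+\beta/4<1/2$. This estimates $\Sigma$ to Frobenius error $O(1)$. Let $\Sigma_0$ be the projection of the estimate onto the convex set $\{X:I\preceq X\preceq2I\}$, which contains $\Sigma$. ∎

Let $k$ be an even constant, chosen in Section 5, and write $\tilde x=(1,x)$.

**Lemma 13 (Subspace Identification)** *Given a normalized instance and $\lambda\in(0,1/2)$, we can compute a weight $W(x,y)\in(0,1]$ and a subspace $V\subseteq\mathbb R^d$ of dimension at most $4\lambda^{-2k-4}$ such that:*

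1. *$\log W$ is $2\lambda$-Lipschitz in $y$, and $W\|y\|\le\mathrm{poly}(d/\lambda)$;*
2. *$\mathbb E[\mathbf 1_{\mathcal E}(1-W)]=O(\lambda^2)$;*
3. *$\|\mathbb E[W\,h_i(u\cdot y)\,\tilde x]\|\le2\lambda$ for all unit $u\perp V$ and $1\le i\le k$.*

*The time, the number of queries and the inverse tolerance are $\mathrm{poly}(d,p,\Lambda,1/\lambda)$.*

**Proof** Let $\Phi=(H_i(y)\otimes\tilde x)_{i=1}^k$, viewed as a vector. For a unit vector $J$, put $f_J=\langle J,\Phi\rangle$ and
$$F_J=\sum_{j=0}^k\lambda^{-2j}\|\nabla_y^jf_J\|_F^2,\qquad W_J=\Big(1+\lambda^{2k+2}F_J+\lambda^2e^{\lambda(\|y\|-\sqrt{2d})}\Big)^{-1}.$$
The weight $W$ will be an average of weights $W_J$. Averaging preserves items 1 and 2, so we prove them for $W_J$.

**Smoothness** Since $\nabla_y^{k+1}f_J=0$, Cauchy–Schwarz gives $\|\nabla_yF_J\|\le2\lambda F_J$. The other two terms of $1/W_J$ satisfy the same inequality, so $\log W_J$ is $2\lambda$-Lipschitz. The exponential term ensures that $W_J\|y\|\le\mathrm{poly}(d/\lambda)$ and that $1+\|W_J\Phi\|\le R$ for some $R=\mathrm{poly}(d,\Lambda,1/\lambda)$.

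**Clean Mass** Since $\mathbb E\,\tilde x\tilde x^\top\preceq2I$, we have $\mathbb E_x\mathbb E_{y\sim\gamma}F_J=O(\lambda^{-2k})$. Consider the $3/2$-th moment under $\gamma$ of the likelihood ratio $d\mathcal N(0,\Sigma)/d\gamma$. It factors over the eigenvalues $\sigma_i^2\in[1/2,2]$. Each factor is smooth on this interval and takes its minimum value $1$ at $\sigma_i^2=1$. The product is thus $\exp(O(\|\Sigma-I\|_F^2))=O(1)$. Hölder's inequality and hypercontractivity now give $\mathbb E\,F_J(x,g)=O(\lambda^{-2k})$.

The event $\|Ax\|>1/\lambda$ has probability $O(\lambda^2)$. On the rest of $\mathcal E$ we have $\|y-g\|\le1/\lambda$, so
$$1-W_J\le e^2\lambda^{2k+2}F_J(x,g)+e\lambda^2e^{\lambda(\|g\|-\sqrt{2d})}.$$
By Gaussian norm concentration, the right side has expectation $O(\lambda^2)$. This proves item 2.

**Bounded Moments** Let $r=\lambda^{-k-1}$. Since $f_J^2\le F_J$, we have $|W_Jf_J|\le r/2$ everywhere. Choose unit vectors $J_1,J_2,\dots$ as follows. Let $m_j$ estimate $\mathbb E[W_{J_j}\Phi]$ to error $\lambda$, and let $J_{j+1}$ point along $s_j=m_1+\dots+m_j$, arbitrarily if $s_j=0$. Then $\langle J_j,m_j\rangle\le r$ and $\|m_j\|\le R$, so
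$$\|s_{j+1}\|^2\le(\|s_j\|+r)^2+R^2 .$$
By induction, $\|s_n\|\le nr+R\sqrt n$. Take $n=\lceil R^2\rceil$ and $W=\frac1n\sum_{j\le n}W_{J_j}$. Then $s_n/n$ has norm at most $2r$ and lies within $\lambda$ of $\mathbb E[W\Phi]$.

Flatten $s_n/n$ into a matrix with $d$ columns, using one $y$-index of each tensor as the column index. Let $V$ be spanned by the right singular vectors with singular value above $\lambda$. Then $\dim V\le4r^2/\lambda^2$. A unit vector $u\perp V$ has an image of norm at most $\lambda$, and contracting the remaining $y$-indices with $u$ does not increase this norm. Item 3 follows. ∎

## 5. Variance Certification via Hermite Moments

Let $\eta=\beta/200$. Fix an odd polynomial $\psi$ with $\mathbb E(\operatorname{sign}\xi-\psi(\xi))^2\le\eta^2$ for $\xi\sim\mathcal N(0,1)$.

**Fact 14** *There are an even $k\ge4\deg\psi$ and $c_0>0$ such that every real random variable $\zeta$ with $|\mathbb E\,h_i(\zeta)|\le c_0$ for $1\le i\le k$ satisfies*
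$$\mathbb E(\operatorname{sign}\zeta-\psi(\zeta))^2\le2\eta^2,\qquad\Pr[|\zeta|\le0.1]\le0.1,\qquad\mathbb E\zeta^2\le2 .$$

**Proof** Otherwise there is a sequence of counterexamples whose moments all converge to those of $\xi$. It converges to $\xi$ in distribution, and every fixed power is eventually uniformly integrable. The three left sides therefore converge to their values at $\xi$, where the inequalities are strict. ∎

**Proposition 15 (Variance Certification)** *Let $W,V$ be given by Lemma 13 with this $k$ and a sufficiently small $\lambda$. For every unit $u\perp V$,*
$$|u^\top\Sigma u-1|=O(\lambda^{2/k}),\qquad\mathbb E\big[W\,|u\cdot(Ax+a)|\big]=O(\lambda^{1/k}).$$

**Proof** Put $\sigma^2=u^\top\Sigma u$, $t=u\cdot Ax$ and $z=t+u\cdot a$.

**Decoupling the Noise** Write $g=g^\circ+\xi\,\Sigma u/\sigma$, where $\xi=u\cdot g/\sigma$ is standard normal and independent of $(x,a,g^\circ)$. Then $u\cdot y=z+\sigma\xi$. Let $W^\circ=W(x,Ax+a+g^\circ)$. Item 1 of Lemma 13 gives
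$$|\log(W/W^\circ)|\le3\lambda|\xi|,\qquad\text{and so}\qquad|W-W^\circ|\le3\lambda|\xi|e^{3|\xi|}\,W^\circ.\tag{2}$$
With item 2, this gives $\mathbb E[\mathbf 1_{\mathcal E}(1-W^\circ)]=O(\lambda)$ and $\mathbb EW^\circ\ge1/4$.

Item 3 gives $\mathbb E[W(z+\sigma\xi)^k]=O(1)$. Restricting to $|\xi|\le1$ shows that $\mathbb E[W^\circ z^k]=O(1)$. The function $t$ is linear in $x$, with a coefficient vector of norm $O(1)$. Item 3, (2) and Cauchy–Schwarz therefore yield
$$\begin{aligned}\mathbb E[W^\circ h_i(z+\sigma\xi)]&=O(\lambda)&&(1\le i\le k),\\ \mathbb E[W^\circ\,t\,h_i(z+\sigma\xi)]&=O(\lambda)&&(1\le i\le k/2).\end{aligned}\tag{3}$$
The case $i=2$ of the first line reads
$$\mathbb E[W^\circ z^2]+(\sigma^2-1)\,\mathbb EW^\circ=O(\lambda).\tag{4}$$

By (2), $\mathbb E[W|z|]=O(\mathbb E[W^\circ z^2]^{1/2})$. So if $\sigma\ge1$, both claims follow from (4). If $\sigma^2=1-\rho^2$ with $\rho>0$, both follow from (4) once we show that $\vartheta:=\lambda\rho^{-k}$ is at least a positive constant. Suppose for contradiction that $\vartheta$ is sufficiently small.

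Let $\zeta=z/\rho$ and $\theta=t/\rho$. Integrating out $\xi$ in (3) gives
$$\mathbb E[W^\circ h_i(\zeta)]=O(\vartheta)\quad(1\le i\le k),\qquad\mathbb E[W^\circ\theta\,\psi(\zeta)]=O(\vartheta).\tag{5}$$
The second bound uses that $\psi$ is odd, so that it has no $h_0$ component. Fact 14 now applies to $\zeta$ under the law reweighted by $W^\circ$. Since $\mathbb EW^\circ\le1$, its conclusions also hold without normalizing the weight.

**The Sign Correlates with $\theta$** Let $w_1(x)=\mathbb E[W^\circ\mathbf 1_{\mathcal E}\mid x]$ and $w_0(x)=\mathbb E[W^\circ\mathbf 1_{\mathcal E^c}\mid x]$. Let $\mathcal G$ be the event $w_1(x)\ge1/2$. Off $\mathcal G$ we have $\mathbb E[\mathbf 1_{\mathcal E}(1-W^\circ)\mid x]\ge\beta/2$, so $\Pr[\mathcal G^c]=O(\lambda)$.

On $\mathcal G$ we have $w_0\le\alpha\le(1-\beta)w_1$. Since $\theta$ is a function of $x$ and $\zeta=\theta$ on $\mathcal E$,
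$$\mathbb E[\mathbf 1_{\mathcal G}W^\circ\theta\operatorname{sign}\zeta]\ge\beta\,\mathbb E[\mathbf 1_{\mathcal G\cap\mathcal E}W^\circ|\zeta|]\ge0.03\beta.\tag{6}$$
The last step holds because $\mathcal G\cap\mathcal E$ has weight at least $0.4$, while $\{|\zeta|\le0.1\}$ has weight at most $0.1$.

**The Polynomial Does Not** Similarly, $\mathbb E[\mathbf 1_{\mathcal G}W^\circ\theta^2]\le2\,\mathbb E[W^\circ\zeta^2]\le4$. By Cauchy–Schwarz, replacing $\operatorname{sign}$ by $\psi$ changes the left side of (6) by at most $3\eta=0.015\beta$. Thus
$$\mathbb E[\mathbf 1_{\mathcal G}W^\circ\theta\,\psi(\zeta)]\ge0.015\beta .$$
On the other hand, $\mathbb E[W^\circ\psi(\zeta)^4]=O(1)$ by (5), and $\mathbb E\theta^2=O(\rho^{-2})$. Hölder's inequality gives
$$|\mathbb E[\mathbf 1_{\mathcal G^c}W^\circ\theta\,\psi(\zeta)]|=O(\lambda^{1/4}/\rho)=O(\vartheta^{1/4}).$$
For small $\vartheta$, the last two displays contradict (5). ∎

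## 6. Proof of Main Theorem

**Lemma 16 (Covariance Estimation)** *On isotropic instances with $I\preceq\Sigma\preceq2I$, an admissible algorithm estimates $\Sigma$ to operator error $\epsilon^2$ in time $\mathrm{poly}(N)\exp(\epsilon^{-O(1)})$.*

**Proof** By Lemma 12 and a rescaling of $\epsilon$, it suffices to obtain error $O(\epsilon^2)$ on a normalized instance, for small $\epsilon$. Apply Lemma 13 with $\lambda=\epsilon^{2k}$. Let $\Pi$ be the projection onto $V^\perp$. Proposition 15 gives $\|\Pi(\Sigma-I)\Pi\|_2=O(\epsilon^2)$.

Take a $1/4$-net of the unit sphere of $V$, of size $\exp(\epsilon^{-O(1)})$. For each $v$ in the net, we estimate $\Pi\Sigma v$ and $v^\top\Sigma v$.

**Cross Terms** Let $c_v=\mathbb E[W\tanh'(v\cdot y)]$. Since $\Pr[\mathcal E]\ge1/2$ and $\mathbb E[\mathbf 1_{\mathcal E}(v\cdot y)^2]=O(1)$, item 2 of Lemma 13 gives $c_v=\Omega(1)$. For a unit $u\perp V$, Gaussian integration by parts gives
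$$\mathbb E[W\,(u\cdot y)\tanh(v\cdot y)]=c_v\,u^\top\Sigma v+\mathbb E\big[\big(W\,u\cdot(Ax+a)+\Sigma u\cdot\nabla_yW\big)\tanh(v\cdot y)\big].$$
The last term is $O(\epsilon^2)$ by Proposition 15 and item 1. So $\Pi\,\mathbb E[Wy\tanh(v\cdot y)]/c_v$ is within $O(\epsilon^2)$ of $\Pi\Sigma v$, and it can be estimated with inverse polynomial tolerance.

**Variances** Let $\sigma^2=v^\top\Sigma v$. For each multiple $s$ of $\epsilon^2$ in $[0,2]$, run Algorithm 1 on the response $v\cdot y/\epsilon$ with $S=s/\epsilon^2$. Let $b_s\in\mathbb R^p$ be $\epsilon$ times its output.

One of these values satisfies $\sigma^2-\epsilon^2\le s\le\sigma^2$. For that value, split $v\cdot g$ into independent Gaussians of variances $s$ and $\sigma^2-s$, and include the second in $e$. Proposition 9 applies and gives $\|b_s-A^\top v\|\le C_0\epsilon$.

We now read off the variance from a characteristic function, as in Cai and Jin (2010). Let $\omega=\sqrt\beta/(C_0\epsilon)$. For every $s$,
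$$\phi_s:=\mathbb E\cos\big(\omega(v\cdot y-b_s\cdot x)\big)=e^{-\sigma^2\omega^2/2}\;\mathbb E\cos\big(\omega((A^\top v-b_s)\cdot x+v\cdot a)\big).$$
The last expectation is always at most $1$. For the value of $s$ above, it is at least $\beta-\omega^2C_0^2\epsilon^2/2=\beta/2$. Estimate each $\phi_s$ to error $(\beta/4)e^{-\omega^2}$. Then $-2\omega^{-2}\log\max_s\widehat\phi_s=\sigma^2\pm O(\epsilon^2)$.

**Assembly** Find a symmetric $X$ with $\Pi X\Pi=\Pi$ such that $\Pi Xv$ and $v^\top Xv$ are within $O(\epsilon^2)$ of their estimates for every net point $v$. This is a convex feasibility problem. It is satisfied by $\Sigma$ with its $V^\perp$ block replaced by the identity. By the net property, every solution has $\|X-\Sigma\|_2=O(\epsilon^2)$. Round the entries of $X$ to multiples of $\epsilon^2/d$ in $[-3,3]$.

Each query is determined by the $\mathrm{poly}(N)$ answers that define the normalization, $W$ and $V$, by the index of a net point, and by $\mathrm{poly}(N)$ answers for that net point. The output is also described by $\mathrm{poly}(N)$ bits. So the algorithm is admissible, and it remains so when composed $\mathrm{poly}(N)$ times. ∎

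Given any $\bar\Sigma\succeq\Sigma$, the response $\bar\Sigma^{-1/2}y+\mathcal N(0,I)$ has noise covariance between $I$ and $2I$. The added noise is supplied by the queries. Lemma 16 therefore yields a matrix $\mathrm{Est}(\bar\Sigma,\eta)$ with
$$-\eta\bar\Sigma\preceq\mathrm{Est}(\bar\Sigma,\eta)-\Sigma\preceq\eta\bar\Sigma .$$
We use it for recursive preconditioning, as in Kamath et al. (2019).

**Algorithm 2 (Regression with Unknown Covariance).** Let $\epsilon_1=\epsilon/(6C_0)$.

1. Set $\bar\Sigma=BI$. Repeat $\lceil2\log_2B\rceil$ times: $\bar\Sigma\leftarrow\mathrm{Est}(\bar\Sigma,1/4)+\bar\Sigma/4$.
2. Set $\widehat\Sigma=\mathrm{Est}(\bar\Sigma,\epsilon_1^2/6)$.
3. Run Algorithm 1 on the response $\widehat\Sigma^{-1/2}y/(2\epsilon_1)$ with $S=\frac{1-\epsilon_1^2}{4\epsilon_1^2}I$. Let $\widehat A$ be $2\epsilon_1\widehat\Sigma^{1/2}$ times its output.

**Proof of Theorem 2** Each update in step 1 produces a matrix between $\Sigma$ and $\Sigma+\bar\Sigma/2$. At the end of that step, $\Sigma\preceq\bar\Sigma\preceq2\Sigma+I/B\preceq3\Sigma$. Hence $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_2\le\epsilon_1^2/2$.

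It follows that the noise covariance in step 3 lies between $S$ and $S+I$. Split the noise into independent Gaussians and include the excess over $S$ in $e$. Proposition 9 gives $\|\widehat\Sigma^{-1/2}(\widehat A-A)\|_F\le2C_0\epsilon_1$, so $\|\Sigma^{-1/2}(\widehat A-A)\|_F\le\epsilon/2$.

Every intermediate regression matrix has norm $\mathrm{poly}(Bd/\epsilon)$. Algorithm 2 is therefore admissible and runs in time $\mathrm{poly}(N)\exp(\epsilon^{-O(1)})$. If $\Sigma$ is known, only step 3 is needed, and the time is $\mathrm{poly}(N)$. Lemma 8 completes the proof. ∎

Corollary 3 and Proposition 4 are proved in Appendix B.

## Appendix A. Omitted Proof for Section 2

**Proof of Lemma 8** Let $\kappa=(e^{1/\epsilon^2}dpB/\delta)^{-C'}$ for a large constant $C'$. Round the coordinates of $x_t$ to multiples of $\kappa/p$, obtaining $\bar x_t$ with $\|\bar x_t-x_t\|\le\kappa$.

**Removing Leverage Points** We follow Blum et al. (1998) and Dunagan and Vempala (2004). Set $\Omega_0=\mathbb R^p$ and
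$$\Gamma_j=\kappa^2I+\frac1T\sum_{t:\,\bar x_t\in\Omega_j}\bar x_t\bar x_t^\top,\qquad\Omega_{j+1}=\{x\in\Omega_j:x^\top\Gamma_j^{-1}x\le\Lambda_0\}.$$
Stop at the first $j$ with $\Gamma_{j+1}\succeq\Gamma_j/2$. Put $\Omega=\Omega_{j+1}$ and $\mathcal T=\{t:\bar x_t\in\Omega\}$.

Every earlier step at least halves the determinant, so there are $O(p\log(B/\kappa))$ steps. By Markov's inequality, each step removes at most a $p/\Lambda_0$ fraction of the rounds. A suitable $\Lambda_0=O(p^2\log(B/\kappa)/\delta)$ thus gives $|\mathcal T|\ge(1-\delta)T$.

**The Instance** Draw $t$ uniformly from $\mathcal T$ and $\xi$ uniformly from $\{\pm1\}^p$, and let $x'=\bar x_t+\kappa\xi$. The known matrix $\Gamma=\mathbb E\,x'x'^\top$ dominates both $\Gamma_j/2$ and $\kappa^2I$. Let $D$ be the law of
$$\big(\Gamma^{-1/2}x',\ Ax'+a+g\big),\qquad a\sim\nu_t,\quad g\sim\mathcal N(0,\Sigma).$$
For every realization of the $T$ rounds, $D$ is an isotropic instance with matrix $A\Gamma^{1/2}$, parameter $\Lambda=O(\Lambda_0)$ and norm bound $B^3$. For $C'$ large, the tolerance $\tau$ of the given algorithm satisfies $\tau\ge16\kappa\sqrt p\,B^{3/2}$.

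**Answering Queries** We answer a query $f$ by averaging $f(\Gamma^{-1/2}(\bar x_t+\kappa\xi_t),y_t)$ over $t\in\mathcal T$, with fresh randomness for each $t$, and rounding. A repeated query receives the same answer. There are four sources of error, and we bound each by $\tau/4$.

1. Rounding contributes at most $\tau/4$.
2. Given the data, Hoeffding's inequality controls the fresh randomness for the at most $2^\ell$ queries asked.
3. The pair $(\Omega,\Gamma)$ is described by $\ell'=\mathrm{poly}(p,\log(B/\kappa))\log T$ bits. Fix a value of this pair and one of the $2^\ell$ possible queries. After averaging out the fresh randomness, the summand, including the indicator of $\bar x_t\in\Omega$, is a fixed bounded function of $(x_t,y_t)$. By Azuma's inequality, replacing each summand by its conditional expectation given $x_t$, $\nu_t$ and the past changes the sum by at most $\tau T/8$, except with probability $2e^{-\Omega(\tau^2T)}$. We take a union bound over all $2^{\ell+\ell'}$ choices, and use $|\mathcal T|\ge T/2$.
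4. Replacing $Ax_t$ by $Ax'$ changes the conditional law of $y_t$ by at most $\|\Sigma^{-1/2}A(x'-x_t)\|\le2\kappa\sqrt p\,B^{3/2}\le\tau/8$ in total variation.

Thus all answers are valid for $D$ with probability $0.99$, provided $T\ge C''(\ell+\ell')/\tau^2$ for a constant $C''$. The assumption on $T$ in Theorem 2 ensures this. The algorithm is correct for every instance and all valid answers, so it does not matter that $D$ depends on the data.

Let $\widehat A$ be its output multiplied on the right by $\Gamma^{-1/2}$, and put $E=\Sigma^{-1/2}(\widehat A-A)$. Then
$$\frac1T\sum_{t\in\mathcal T}\|Ex_t\|^2\le2\kappa^2\|E\|_F^2+\frac2{|\mathcal T|}\sum_{t\in\mathcal T}\|E\bar x_t\|^2=2\|E\Gamma^{1/2}\|_F^2\le\epsilon^2 .$$
The guarantee for $\widehat\Sigma$ carries over unchanged. ∎

## Appendix B. Omitted Proofs for Dynamical Systems

**Proof of Corollary 3** Apply Theorem 2 to the pairs $(x_t,x_{t+1})$, with $\delta=1/16$ and accuracy $\epsilon/16$. For the analysis, let the adversary use the covariate $0$ from the first time the state exceeds $B$. This changes nothing on the event that all states have norm at most $B$.

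Fix $E$ with $\|E\Sigma^{1/2}\|_F=1$. Given everything before $g_{t-1}$, the vector $Y=Ex_t$ is Gaussian, with $\mathbb E\|Y\|^2\ge1$ and $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|\ge1/2$ with conditional probability at least $3/16$. By Azuma's inequality, this happens in at least $T/8$ rounds, except with probability $e^{-\Omega(T)}$.

Take a union bound over a net of such matrices, with radius $B^{-3/2}/4$ in the norm $\|E\Sigma^{1/2}\|_F$ and size $e^{O(d^2\log B)}$. If all states have norm at most $B$, then every $E$ of unit norm satisfies $\|Ex_t\|\ge1/4$ in at least $T/8$ rounds. At least $T/16$ of these rounds lie in $\mathcal T$. By homogeneity,
$$\frac1T\sum_{t\in\mathcal T}\|Ex_t\|^2\ge\frac1{256}\|E\Sigma^{1/2}\|_F^2\qquad\text{for all }E .$$
Taking $E=\Sigma^{-1/2}(\widehat A-A)$ finishes the proof. ∎

**Proof of Proposition 4** At every step we use a Fourier matching construction of the kind in Cai and Jin (2010) and Kotekal and Gao (2025). Let $R=c_1/\epsilon$ for a small constant $c_1\le1$, and let $\varphi$ be the standard normal density. Fix an even real Schwartz function $f_0$ whose Fourier transform equals $1$ on $[-1,1]$, and put $f(z)=Rf_0(Rz)e^{-z^2/2}$.

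Then $\|f'\|_1=O(R)$ and $\int_{|z|>r}|f|=O(e^{-r^2/2})$ for all $r\ge0$. Also $\hat f=\hat f_0(\cdot/R)*\varphi$ is bounded, and it equals $1+O(e^{-R^2/8})$ on $[-R/2,R/2]$. Using Fourier inversion inside $[-R,R]$ and the tail bounds outside, we get
$$\|\varphi-\varphi*f\|_1=O(Re^{-R^2/8}).$$

Suppose both systems are at the same state $x$, with $0<\|x\|\le4\sqrt d$; at $x=0$ no attack is needed. Their unattacked next means are $0$ and $mx/\|x\|$, where $m\le12\epsilon$. Let $\mu$ be the signed measure with density $f-f(\cdot-m)$. Its positive and negative parts $\mu_+,\mu_-$ have the same mass $w=O(Rm)$, which is at most $\alpha$ for small $c_1$.

The attackers make the next mean equal to $Zx/\|x\|$, where
$$Z\sim\frac{\delta_0+\mu_-}{1+w}\ \text{ in the first system},\qquad Z\sim\frac{\delta_m+\mu_+}{1+w}\ \text{ in the second}.$$
Each attacks with probability at most $\alpha$. The difference of the two laws is $(\delta_0-\delta_m)*(\delta_0-f)/(1+w)$. After the noise is added, the next states are therefore within $O(Re^{-R^2/8})$ in total variation.

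The next state has norm above $4\sqrt d$ only if $|Z|>\sqrt d$ or $\|g\|>3\sqrt d$. This has probability $e^{-\Omega(d)}$. Since $d\ge\epsilon^{-2}$, each step of the coupling fails with probability $e^{-\Omega(1/\epsilon^2)}$, and a union bound over the steps completes the proof. ∎
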